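\documentclass[leqno,12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsfonts,amssymb,amsthm,amsmath,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\me}{\mathbf{e}}
\newcommand{\mnul}{\mathbf{0}}
\newcommand{\mchi}{{\bm{\chi}}}
\newcommand{\mtheta}{{\bm{\theta}}}
\newcommand{\szi}{{\bm{\sigma}_i^\ast}}
\newcommand{\lA}{\mathcal{A}}
\newcommand{\lT}{\mathcal{T}}
\newcommand{\lamm}{\lambda_-(\mtheta)}
\newcommand{\dv}{\mathsf{div}\,}

\title{A Short Proof of the Optimality Conditions for Stationary Diffusion with Multiple Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

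\maketitle

\begin{abstract}
We consider energy maximization in stationary diffusion for mixtures of any number of anisotropic materials. Grbac, Ivec and Vrdoljak related this problem to a linear problem for the local proportions of the phases, and described all solutions of the latter through level sets of the optimal flux.

We give a short, self-contained proof of their theorem. It integrates one inequality: a convex piecewise linear function lies above its supporting lines. Necessity and sufficiency follow together, for all phases at once, even when level sets have positive measure. The proof also produces a bang-bang maximizer, which gives a classical optimal design on a ball with radial sources.
\end{abstract}

\section{Introduction}

In optimal design for stationary diffusion, given amounts of several conductors are to be placed in a domain so as to optimize a functional of the temperature. An optimal arrangement of the pure materials, called a classical or bang-bang design, need not exist. The problem is therefore relaxed by admitting composites, following Murat and Tartar \cite{MT}; see also the books \cite{A,CD}.

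When the energy is maximized, it is convenient to work with heat fluxes \cite{MT,GKR}. In this way Vrdoljak \cite{V} found classical solutions on a ball for two isotropic phases and several state equations. Grbac, Ivec and Vrdoljak \cite{GIV} extended the method to $N$ anisotropic phases. Their main result \cite[Theorem 4.1]{GIV} determines all proportions that are optimal for a given flux: the poorer the conductor, the larger the flux in the region it occupies, and the separating levels are explicit. They prove necessity by induction over the phases. Each step uses several exchanges of material and depends on whether consecutive levels coincide. Sufficiency is a separate argument about rearrangements on level sets.

For two phases the theorem is the bathtub principle \cite[Theorem 1.14]{LL}. That principle has been applied to multi-valued controls through a decomposition of the admissible set \cite{ELZ}. Canc\`es, Gallou\"et and Monsaingeon \cite[Appendix B]{CGM} proved a multicomponent bathtub principle for general bounded integrands, with multipliers obtained from a dual problem. The theorem is also closely related to the maximization of linear functionals over rearrangements \cite{B} and to monotone optimal transport on the line \cite[Section 2.2]{Vi}.

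The purpose of this note is to prove the theorem directly, using none of these results. The separating levels are the corners of an explicit convex function. Its supporting lines give an upper bound on the objective, and the equality case of this bound is exactly the condition to be proved. It then suffices to write down one design that satisfies the condition. No induction, exchange of material, compactness or duality theorem is needed, and there are no unknown multipliers to identify.

Both devices are classical. Certifying optimality by a convex potential is the elementary half of Kantorovich duality, as in the Knott--Smith criterion \cite[Chapter 2]{Vi}. Splitting level sets by an auxiliary coordinate is familiar from the theory of rearrangements \cite{R}. The contribution here is the observation that together they give the whole theorem of \cite{GIV} in a few lines.

Section 2 fixes the notation, and Section 3 contains the theorem and its complete proof. The last two sections are applications: Section 4 recovers the classical solutions on a ball without a minimax theorem, and Section 5 treats an example with coinciding levels.

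\section{Formulation of the Problem}

Let $\Omega\subseteq\R^d$ be open and bounded, and write $\mu$ for Lebesgue measure. We are given symmetric positive definite conductivities $\mM_1,\ldots,\mM_N$ in quantities $q_1,\ldots,q_N\geq0$, with
\begin{equation}\label{eq:vol}
q_1+\cdots+q_N=\mu(\Omega).
\end{equation}
Put $c_k=1/\lambda_1(\mM_k)$, where $\lambda_1$ is the smallest eigenvalue. The admissible proportions form the set
\[
\lT=\Bigl\{\mtheta\in {\rm L}^\infty(\Omega;[0,1]^N):\ \sum_{k=1}^N\theta_k=1\text{ a.e.},\ \int_\Omega\theta_k\,d\mx=q_k\text{ for all }k\Bigr\},
\]
and we write $\lamm=(\sum_kc_k\theta_k)^{-1}$.

A classical design is a pair $(\mchi,\mA)$, where the components of $\mchi\in\lT$ are characteristic functions and $\mA=\sum_k\chi_k\mR^\top\mM_k\mR$ for a measurable field of rotations $\mR$. The set $\lA$ of relaxed designs consists of the limits of such pairs, under weak-$*$ convergence of $\mchi$ and $H$-convergence of $\mA$. Given sources $f_i\in{\rm H}^{-1}(\Omega)$, the temperatures are determined by
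\begin{equation}\label{eq:state}
-\dv(\mA\nabla u_i)=f_i,\qquad u_i\in{\rm H}^1_0(\Omega),\qquad i=1,\ldots,m.
\end{equation}
For weights $\mu_i>0$, the relaxed problem and its simplified version read
\begin{align}
J(\mtheta,\mA)&:=\sum_{i=1}^m\mu_i\langle f_i,u_i\rangle\to\max, &&(\mtheta,\mA)\in\lA,\label{odpA}\tag{A}\\
I(\mtheta)&:=J(\mtheta,\lamm\mI)\to\max, &&\mtheta\in\lT.\label{odpT}\tag{T}
\end{align}

In \cite[Section 3]{GIV} it is shown that all solutions of \eqref{odpT} share the same fluxes $\szi=\lamm\nabla u_i$, and that they solve
\begin{equation}\label{eq:max}
F(\mtheta):=\int_\Omega\sum_{k=1}^Nc_k\theta_k\,\psi\,d\mx\to\max,\qquad\mtheta\in\lT,
\end{equation}
with $\psi=\sum_i\mu_i|\szi|^2$. The main theorem of \cite{GIV} describes the solutions of \eqref{eq:max}. We shall not use the origin of $\psi$: in the next section it is an arbitrary nonnegative function in ${\rm L}^1(\Omega)$.

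\section{Maximum Points of $F$ on $\lT$}

As in \cite{GIV}, assume that $\lambda_1(\mM_1)<\cdots<\lambda_1(\mM_N)$, that is,
\begin{equation}\label{eq:order}
c_1>c_2>\cdots>c_N>0.
\end{equation}
Set $Q_k=q_1+\cdots+q_k$, $\alpha_0=+\infty$ and
\[
\alpha_k=\min\bigl\{\alpha\geq0:\mu(\{\psi>\alpha\})\leq Q_k\bigr\},\qquad k=1,\ldots,N.
\]
The minima exist because $\mu(\{\psi>\alpha\})$ is right-continuous in $\alpha$ and decreases to zero. (The only exception is $Q_k=0$ with $\psi$ unbounded. The first $k$ materials are then absent, and we drop them from the list.) We have $\alpha_1\geq\cdots\geq\alpha_N=0$ and
\begin{equation}\label{eq:levels}
\mu(\{\psi>\alpha_k\})\leq Q_k\leq\mu(\{\psi\geq\alpha_k\}).
\end{equation}
The second inequality is trivial if $\alpha_k=0$. Otherwise it follows by letting $\alpha\uparrow\alpha_k$ in $\mu(\{\psi>\alpha\})>Q_k$.

\begin{theorem}[{Grbac, Ivec and Vrdoljak \cite[Theorem 4.1]{GIV}}]\label{tm:main}
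Assume \eqref{eq:vol} and \eqref{eq:order}. A function $\mtheta\in\lT$ solves \eqref{eq:max} if and only if, for every $k=1,\ldots,N$,
\begin{align}
\theta_k&=0\quad\text{a.e. outside }\{\alpha_k\leq\psi\leq\alpha_{k-1}\},\label{eq:c1}\\
\theta_k&=1\quad\text{a.e. on }\{\alpha_k<\psi<\alpha_{k-1}\}.\label{eq:c2}
\end{align}
Moreover, \eqref{eq:max} has a bang-bang solution.
\end{theorem}

\begin{remark}
In \cite{GIV}, condition \eqref{eq:c1} is written as an inclusion for the essential support of $\theta_k$. The existence of a bang-bang solution is attributed there to results of Artstein \cite{Art}; here it comes out of the proof.
\end{remark}

\begin{proof}
Condition \eqref{eq:c2} follows from \eqref{eq:c1}: on $\{\alpha_k<\psi<\alpha_{k-1}\}$, \eqref{eq:c1} makes every $\theta_j$ with $j\neq k$ vanish. So we need only consider \eqref{eq:c1}.

Let $G$ be the continuous piecewise linear function on $[0,\infty)$ with $G(0)=0$ and slope $c_j$ on the (possibly empty) interval $(\alpha_j,\alpha_{j-1})$, for $j=1,\ldots,N$. Since $0\leq G(t)\leq c_1t$, the function $G(\psi)$ is integrable. By \eqref{eq:order}, $G(t)-c_kt$ strictly decreases to the left of $\alpha_k$, equals a constant $b_k$ for $\alpha_k\leq t\leq\alpha_{k-1}$, and strictly increases to the right of $\alpha_{k-1}$. Hence
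\begin{equation}\label{eq:line}
c_kt\leq G(t)-b_k,\quad\text{with equality if and only if }\alpha_k\leq t\leq\alpha_{k-1}.
\end{equation}
Put $t=\psi(\mx)$, multiply by $\theta_k(\mx)$, sum over $k$ and integrate. For every $\mtheta\in\lT$ we obtain
\begin{equation}\label{eq:bound}
F(\mtheta)\leq\int_\Omega G(\psi)\,d\mx-\sum_{k=1}^Nb_kq_k,
\end{equation}
with equality if and only if \eqref{eq:c1} holds for all $k$. The right-hand side does not depend on $\mtheta$. It therefore remains to exhibit one bang-bang element of $\lT$ that satisfies \eqref{eq:c1}.

Let $E_0=\emptyset$ and, for $k=1,\ldots,N$,
\begin{equation}\label{eq:sets}
E_k=\{\psi>\alpha_k\}\cup\{\psi=\alpha_k,\ |\mx|<r_k\},
\end{equation}
where $r_k\geq0$ is the least radius for which $\mu(E_k)=Q_k$. It exists because, as the radius grows, this measure runs continuously from the left-hand side of \eqref{eq:levels} to the right-hand side. We have $E_{k-1}\subseteq E_k$, since either $\alpha_k<\alpha_{k-1}$, or these levels are equal and $r_{k-1}\leq r_k$. Thus the sets $E_k\setminus E_{k-1}$ are disjoint, have measures $q_k$, and lie in $\{\alpha_k\leq\psi\leq\alpha_{k-1}\}$. By \eqref{eq:vol}, their characteristic functions form the required $\mchi\in\lT$.
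\end{proof}

\begin{remark}
The proof gives two further facts.
\begin{enumerate}
\item[(1)] The maximal value of $F$ is the right-hand side of \eqref{eq:bound}.
\item[(2)] Equal eigenvalues, discussed in \cite[Remark 4.3]{GIV}, need no new argument. Suppose that $c_1\geq\cdots\geq c_N$, and that $c_j=c_k$ exactly for $k'\leq j\leq k''$. Equality in \eqref{eq:line} then holds exactly for $\alpha_{k''}\leq t\leq\alpha_{k'-1}$. So $\mtheta\in\lT$ is a maximizer if and only if each $\theta_k$ vanishes a.e. outside $\{\alpha_{k''}\leq\psi\leq\alpha_{k'-1}\}$.
\end{enumerate}
\end{remark}

\section{Radially Symmetric Problems}

The sets \eqref{eq:sets} are radially symmetric whenever $\psi$ is. This leads directly to the classical solutions of \cite[Section 5]{GIV}. The only fact needed from homogenization is the Reuss (harmonic mean) bound \cite{MT,A}: every $(\mtheta,\mA)\in\lA$ satisfies $\mA\geq\lamm\mI$ almost everywhere.

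Let $\Omega=B(\mnul,R)$ and let $f_1,\ldots,f_m\in{\rm L}^2(\Omega)$ be radial. With $r=|\mx|$ and $\me_r=\mx/r$, define
\[
s_i(r)=-\frac1{r^{d-1}}\int_0^r\rho^{d-1}f_i(\rho)\,d\rho,\qquad
\szi=s_i\me_r,\qquad\psi=\sum_{i=1}^m\mu_is_i^2.
\]
The Cauchy--Schwarz inequality gives $|s_i(r)|\leq Cr^{1-d/2}$. Hence $\szi\in{\rm L}^2(\Omega;\R^d)$ and $-\dv\szi=f_i$ in all of $\Omega$.

\begin{corollary}\label{cor:ball}
In this setting, under \eqref{eq:vol} and \eqref{eq:order}, problem \eqref{odpA} has a classical solution with radially symmetric phases. Furthermore, if $\mtheta\in\lT$ satisfies \eqref{eq:c1} and $\lamm$ is radial, then $\mtheta$ solves \eqref{odpT}.
\end{corollary}

\begin{proof}
Let $\mtheta\in\lT$, and let $\mA\geq\lamm\mI$ be a bounded symmetric matrix field. Both $\int_\Omega\szi\cdot\nabla u_i\,d\mx$ and $\int_\Omega\mA\nabla u_i\cdot\nabla u_i\,d\mx$ equal $\langle f_i,u_i\rangle$. Completing the square, we get
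\begin{equation}\label{eq:JF}
J(\mtheta,\mA)\leq\sum_{i=1}^m\mu_i\int_\Omega\bigl(2\szi\cdot\nabla u_i-\lamm|\nabla u_i|^2\bigr)\,d\mx\leq F(\mtheta).
\end{equation}
Thus $\max_\lT F$ is an upper bound in both \eqref{odpA} and \eqref{odpT}.

If $\lamm$ is radial and $\mA\me_r=\lamm\me_r$, then \eqref{eq:state} is solved by
\[
u_i(r)=-\int_r^R\frac{s_i}{\lamm}\,d\rho.
\]
In this case $\szi=\mA\nabla u_i=\lamm\nabla u_i$, so equality holds throughout \eqref{eq:JF}. Taking $\mA=\lamm\mI$ and using Theorem \ref{tm:main} proves the second claim.

For the first claim, take the radial maximizer $\mchi$ given by \eqref{eq:sets}. In the $k$-th phase, rotate $\mM_k$ so that an eigenvector for $\lambda_1(\mM_k)$ is parallel to $\me_r$. Then $\mA\me_r=\lambda_-(\mchi)\me_r$, and so $J(\mchi,\mA)=F(\mchi)=\max_\lT F$.
\end{proof}

\section{An Example with Coinciding Levels}

We take the domain and source from \cite[Subsection 6.2]{GIV}: $\Omega=B(\mnul,2)\subseteq\R^2$, with $f=-2$ for $r\leq1$ and $f=-1/r$ for $r>1$. With weight one, $\psi=\min\{r^2,1\}$. Choose three materials with $(c_1,c_2,c_3)=(3,2,1)$ and $(q_1,q_2,q_3)=(\pi,\pi,2\pi)$. Then
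\[
\alpha_1=\alpha_2=1,\qquad G(t)=\max\{t,3t-2\},\qquad(b_1,b_2,b_3)=(-2,-1,0).
\]
The supporting line of slope $c_2$ touches the graph of $G$ only at the corner $t=1$, which confines the second material to $\{\psi=1\}$. By \eqref{eq:bound}, the maximal energy is $\frac72\pi+3\pi=\frac{13}2\pi$. The design \eqref{eq:sets} attains it, with the first material in $1\leq r<\sqrt2$, the second in $\sqrt2\leq r<\sqrt3$, and the third elsewhere.

\begin{thebibliography}{99}

\bibitem{A} G. Allaire. \emph{Shape Optimization by the Homogenization Method}. Springer, 2002.

\bibitem{Art} Z. Artstein. Discrete and continuous bang-bang and facial spaces or: look for the extreme points. \emph{SIAM Rev.} 22 (1980), 172--185.

\bibitem{B} G. R. Burton. Rearrangements of functions, maximization of convex functionals, and vortex rings. \emph{Math. Ann.} 276 (1987), 225--253.

\bibitem{CGM} C. Canc\`es, T. O. Gallou\"et and L. Monsaingeon. Incompressible immiscible multiphase flows in porous media: a variational approach. \emph{Anal. PDE} 10 (2017), 1845--1876. arXiv:1607.04009.

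\bibitem{CD} J. Casado-D\'iaz. \emph{Optimal Design of Multi-Phase Materials}. Springer, 2022.

\bibitem{ELZ} B. Emamizadeh, Y. Liu and M. Zivari-Rezapour. A general existence theorem for a multi-valued control problem. \emph{C. R. Math.} 362 (2024), 195--202.

\bibitem{GKR} J. Goodman, R. V. Kohn and L. Reyna. Numerical study of a relaxed variational problem from optimal design. \emph{Comput. Methods Appl. Mech. Engrg.} 57 (1986), 107--127.

\bibitem{GIV} M. Grbac, I. Ivec and M. Vrdoljak. Classical optimal designs for stationary diffusion with multiple phases. arXiv:2601.13149 (2026).

\bibitem{LL} E. H. Lieb and M. Loss. \emph{Analysis}. 2nd ed. American Mathematical Society, 2001.

\bibitem{MT} F. Murat and L. Tartar. Calcul des variations et homog\'en\'eisation. In: \emph{Les m\'ethodes de l'homog\'en\'eisation: th\'eorie et applications en physique}. Eyrolles, 1985, 319--369.

\bibitem{R} J. V. Ryff. Measure preserving transformations and rearrangements. \emph{J. Math. Anal. Appl.} 31 (1970), 449--458.

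\bibitem{Vi} C. Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem{V} M. Vrdoljak. Classical optimal design in two-phase conductivity problems. \emph{SIAM J. Control Optim.} 54 (2016), 2020--2035.

\end{thebibliography}

\end{document}
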